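# The Cost of Parallelizing Boosting for Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Wu and Yang showed that boosting a $\gamma$-weak learner of VC dimension $d$ can be sped up by a factor $R$ with about $\exp(dR^2)$ parallel calls per round. Their lower bound was $\exp(dR)$, which was later matched for the worst class of VC dimension $d$. We determine the cost of parallelism when the weak hypotheses are halfspaces over $d$ hidden features. All bounds are tight up to polylogarithmic factors in the exponent.

- For boosters with polynomially many samples and $d\ll1/\gamma^2$, the quadratic exponent is necessary. Beating the best sequential booster by a factor $R$ takes $\exp(\tilde\Theta(dR^2))$ calls per round, for $R$ up to about $\min\{\sqrt d,\,1/(\gamma\sqrt d)\}$. When $d\ll1/\gamma$ there is also a second phase transition, at $\Theta(1/\gamma)$ rounds, where the exponent jumps from $d^2$ to $d/\gamma$.
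- For intersections and unions of two halfspaces, we also determine the trade-off with unlimited samples. The second phase transition disappears, while the cost $\exp(\tilde\Theta(dR^2))$ remains.

The lower bounds come from a sparse coin game that embeds in low dimension. The main algorithm mixes small bags into the current boosting distribution.

## 1 Introduction

A boosting algorithm builds an accurate classifier from calls to a weak learner, whose hypotheses have advantage only $\gamma$ over random guessing. AdaBoost [FS97] makes $\tilde O(1/\gamma^2)$ calls, each depending on the previous answers. Karbasi and Larsen [KL24] asked what can be done in $p$ rounds of $t$ parallel calls when the weak hypotheses come from an unknown class of VC dimension $d$.

Lyu, Wu and Yang [LWY24] gave the first algorithm that trades rounds for calls. It saves a factor $R$ in rounds with $t=\exp(\tilde O(dR^2))$. They also proved that $t=\exp(\Omega(dR))$ is necessary. Da Cunha, Høgsgaard and Larsen [dCHL24] closed the gap by improving the algorithm.

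**Theorem 1** ([LWY24, dCHL24], informal). *Let $d\gg\log(1/\gamma)$ and $p\ll1/\gamma^2$. In the worst case over classes of VC dimension $d$, the least $t$ that permits boosting in $p$ rounds satisfies $\ln t=\tilde\Theta(d/(\gamma^2p))$.*

Here $\ll$ means smaller by a sufficiently large constant factor, and a tilde hides powers of $L=\ln(d/\gamma)$.

The hard classes in these three papers contain exponentially many independent random functions. The lower bounds therefore say nothing about familiar base classes. Is parallelism exponentially expensive when the weak learner is a linear classifier? If so, does a speedup of $R$ still cost $\exp(dR)$?

### 1.1 Our Results

We keep the model of [LWY24] and change only the promise: the weak hypotheses are halfspaces with respect to an unknown feature map into $\mathbb R^d$.

**The trade-off for halfspaces.** The answer to the first question is yes, and the answer to the second is no.

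**Theorem 2** (Informal; see Theorems 4 and 6). *Let $\mathrm{polylog}(1/\gamma)\le d\le1/\gamma^2$. For boosting $d$-dimensional halfspaces from $\mathrm{poly}(d/\gamma)$ samples, the least number $t$ of calls per round is as follows.*

| Rounds | $\ln t$ |
|---|---|
| $p\ll\max\{1/\gamma,d\}$ | $\tilde\Theta\big(d/(\gamma^2p)\big)$ |
| $\max\{1/\gamma,d\}\ll p\ll\sqrt d/\gamma$ | $\tilde\Theta\big(d^2/(\gamma^2p^2)\big)$ |
| $p\gg\sqrt{dL}/\gamma$ | $0$ |

*For $d\ge1/\gamma^2$, the bound in the first row holds for all $p\ll1/\gamma^2$.*

The upper bound in the first row is that of [dCHL24]. We prove everything else.

To read the middle row, write $p=\sqrt d/(\gamma R)$. Then $R$ is the speedup over the best sequential booster for halfspaces, which is itself faster than AdaBoost, and
$$t=\exp(\tilde\Theta(dR^2)).$$
So the improvement from $dR^2$ to $dR$, which is possible for the worst class, is impossible for halfspaces. For $d=1/\gamma$, this holds for speedups up to order $\gamma^{-1/2}$.

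The first two rows do not meet when $d\ll1/\gamma$. Near $p=1/\gamma$, a constant factor in the number of rounds changes $\ln t$ from $\tilde\Theta(d/\gamma)$ to $\tilde\Theta(d^2)$. The worst-case trade-off has no jump there.

**Unlimited samples.** The lower bounds of [LWY24] hold for every sample size $m$, whereas ours for halfspaces loses a factor $\ln^3m$. We remove this loss for *wedges*, by which we mean intersections or unions of two halfspaces.

**Theorem 3** (Informal; see Theorems 5, 6 and 7). *Let $d\ge\mathrm{polylog}(1/\gamma)$ and $p\ll L^{-2}\min\{\sqrt d/\gamma,1/\gamma^2\}$. For boosting $d$-dimensional wedges from arbitrarily many samples, the least $t$ satisfies*
$$\ln t=\tilde\Theta\Big(\min\Big\{\frac{d}{\gamma^2p},\ \frac{d^2}{\gamma^2p^2},\ \frac{d^2}{\gamma p}\Big\}\Big).$$

Theorem 2 also holds for wedges. Exponentially many samples thus remove the jump at $1/\gamma$ rounds, but no number of samples lowers the cost in the middle row.

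Our lower bounds allow randomized boosters with arbitrary output. Our algorithms are optimal in calls and rounds only: they are not computationally efficient, and they do not output majority votes. The trade-off for single halfspaces with exponentially many samples remains open.

### 1.2 Related Works

**Parallel boosting.** The closest works are [KL24, LWY24, dCHL24]. From [KL24] we take the weak learner that returns the first valid hypothesis in a list, the disclosure of labels on hidden random sets, and the enumeration of all bags. From [LWY24] we take the coin game and their way of dividing queries into spread and concentrated ones. Coin arguments appear earlier in [Fre95], and in [LS11] for boosters with restricted queries.

**Boosting with structure.** Alon, Gonen, Hazan and Moran [AGHM23] boost classes of constant VC dimension with $\tilde O(1/\gamma)$ sequential calls, by separating oppositely labeled pairs. Theorem 7 parallelizes their algorithm. Da Cunha, Larsen and Zou [dCLZ26] study sample complexity for specific base classes, and the quantity $\sqrt d/\gamma$ appears there for decision stumps. Prairie and Tan [PT26] save calls by running the weak learner on XORs of the target, which the present model does not allow.

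### 1.3 Our Techniques

**A sparse coin game.** The weak learner of [LWY24] tosses a biased coin for every point in every round. With $d$ features we can store about $d$ tosses per point, at arbitrary times, by encoding them in polynomials, as in the sign-rank bounds of [AFR85]. We therefore toss coins of bias $1/\sqrt d$ for a random $d/p$ fraction of the points. This gives advantage about $\sqrt d/p=R\gamma$.

A fixed family of halfspaces, independent of the target, answers all queries except those of Euclidean norm $\tilde O(\gamma/\sqrt d)$. On those, the coins fail with probability $\exp(-\tilde\Omega(dR^2))$.

**Fresh tags.** The fixed family gives each point its own tag of $O(\log m)$ bits. To handle unlimited samples, we draw new, short tags in each round. A lucky query can now make tags collide and cancel. We fold the coin into the same tests, so that colliding points can cancel in the tests only by canceling in the coin sum too.

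**Mixing bags into the distribution.** The algorithm of [LWY24] replaces the current distribution by a bag of about $d/\gamma^2$ points. We keep the distribution and move only $R\gamma$ of its mass onto a bag of about $dR^2$ points. One round then yields either a rule of advantage $\Omega(R\gamma)$ or an error-free rule that covers mass $\Omega(\gamma)$. The second outcome occurs only $O(1/\gamma)$ times, which explains the second phase transition.

## 2 Preliminaries

**Notation.** The domain $\mathcal X$ is finite, the target is $c:\mathcal X\to\{\pm1\}$, and $0<\gamma\le1/4$. We identify a hypothesis with the set on which it equals $+1$. Throughout,
$$L=\ln(d/\gamma),\qquad p_0=\min\{\sqrt d/\gamma,\ 1/\gamma^2\}.$$

### 2.1 Boosting with Hidden Features

A *$\gamma$-weak learner* with class $\mathcal H$ receives a distribution $w$ over points labeled by $c$. It returns some $h\in\mathcal H$ that is *valid* for $w$, meaning that $\mathbf E_w[ch]\ge2\gamma$. It *uses $d$-dimensional halfspaces* (or *wedges*) if there is a map $\phi:\mathcal X\to\mathbb R^d$ such that every $h\in\mathcal H$ is the preimage of a halfspace (or wedge). Halfspaces are special cases of wedges.

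A booster knows $d$ and $\gamma$, but not $\phi$ or $\mathcal H$. It receives a labeled sample $S$ of $m$ independent points from an unknown distribution. It has *parallel complexity* $(p,t)$ if it makes at most $t$ queries, all supported on $S$, in each of $p$ rounds. It can evaluate the answers on all of $\mathcal X$. Its *loss* is the probability that its output disagrees with $c$ on a fresh point.

### 2.2 Tools

Besides Hoeffding's inequality, we use the following known results.

- **(F1)** [Mau03] If $X$ is a sum of independent nonnegative variables $X_j$, then $\Pr[X\le\mathbf EX-\varepsilon]\le\exp\big(-\varepsilon^2/(2\sum_j\mathbf EX_j^2)\big)$.
- **(F2)** [LLS01] Fix a distribution and a set family of VC dimension $O(d)$. With probability at least $1/2$, a sample of size $O(d/\varepsilon^2)$ estimates the measure of every set within $\varepsilon$. With probability at least $1/2$, a sample of size $O(d\ln(1/\gamma)/\gamma)$ gives empirical measure below $2\gamma$ to every set of measure below $\gamma$.
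- **(F3)** [GP86, Alo86] The sign vectors of the cells of $T$ oriented hyperplanes in general position in $\mathbb R^d$ form a set of size at most $(T+1)^d$. At most $\exp(O(d^2T\ln(2dT)))$ different sets arise in this way.
- **(F4)** [dCHL24, Theorem 1.1] For VC dimension $O(d)$ and $p\le1/\gamma^2$, expected loss $0.01$ is achievable with $\mathrm{poly}(d/\gamma)$ samples, $p$ rounds and $\ln t=O(dL/(\gamma^2p))$.

Wedges in $\mathbb R^d$ have VC dimension $O(d)$ and induce $(n+1)^{O(d)}$ labelings on $n$ points.

Call $V\subseteq\{0,1\}^s$ a *tag set* if no four distinct elements sum to zero modulo 2. A greedy choice gives a tag set of any size $n$ with $n^3\le2^s$. The next lemma applies the fourth moment method [Ber97]. Inner products are taken over the integers.

**Lemma 1.** *Give each point $x$ a real number $y_x$ and a tag $v(x)$ in a tag set $V$. Write $Y(I)=\sum_{x\in I}y_xe_{v(x)}\in\mathbb R^V$. Let $\mathcal I$ be a partition of $\mathcal X$. Suppose that*
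$$\Big|\sum_{x\in U:\ \langle b,v(x)\rangle\ge\theta}y_x\Big|\le\varepsilon$$
*for every union $U$ of parts, every $b\in\{0,1\}^s$ and every $\theta\in\{0,\dots,s\}$. Then $\sum_{I\in\mathcal I}\|Y(I)\|_2\le11s\varepsilon$.*

*Proof.* Let $X_I(b)=\sum_{x\in I}y_x(-1)^{\langle b,v(x)\rangle}$. For integers $0\le z\le s$ we have $(-1)^z=1+2\sum_{\theta=1}^s(-1)^\theta\mathbf 1[z\ge\theta]$. Grouping the parts by the sign of $X_I(b)$ therefore gives $\sum_I|X_I(b)|\le2(2s+1)\varepsilon$.

For uniform $b$, we have $\mathbf EX_I^2=\|Y(I)\|_2^2$, and the tag set property gives $\mathbf EX_I^4\le3\|Y(I)\|_2^4$. By Hölder's inequality, $\mathbf E|X_I|\ge\|Y(I)\|_2/\sqrt3$. Finally, $2\sqrt3(2s+1)\le11s$. ∎

## 3 Lower Bound for Halfspaces

This section proves the lower bounds in Theorem 2.

**Theorem 4.** *There is a universal constant $\alpha>0$ with the following property. Let $m\ge2$, $d\ge\alpha^{-1}\ln m$ and $1\le p\le\alpha p_0$. Suppose that a booster with $m$ samples and parallel complexity $(p,t)$ has expected loss below $1/3$ whenever its $\gamma$-weak learner uses $d$-dimensional halfspaces. Then*
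$$\ln(100pt)\ \ge\ \frac{\alpha}{\ln^3m}\cdot\frac d{\gamma^2p}\cdot\min\Big\{1,\frac dp\Big\}.$$
*If $p\le\alpha/\gamma$, the last factor can be omitted. In the hard instances the target is itself one of the halfspaces.*

Since $1\le p\le\alpha/\gamma^2$, we may assume $\gamma\le1/16$.

### 3.1 Construction of Hard Instances

The construction has positive integer parameters $k$ and $K\le N$. Put
$$q=\frac K{10N},\qquad\beta=\frac1{10\sqrt K}.$$

**The learning task.** Let $\mathcal X=\{1,\dots,M\}$ with $M=100m$. The data distribution is uniform, and $c$ is uniformly random.

**The coin game.** There are $N$ stages. For each stage $i$ and point $x$, independently draw $\xi_i(x)\sim\mathrm{Ber}(q)$ and a sign $\sigma_i(x)$ of mean $\beta$. The point *retires* at the end of the first stage $i$ with $\sum_{j\le i}\xi_j(x)=K$. It is *active* in stage $i$ if $\xi_i(x)=1$ and it did not retire earlier. Let $a_i(x)=c(x)\sigma_i(x)$ if $x$ is active in stage $i$, and $a_i(x)=0$ otherwise.

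**The weak learner.** We use the following families, each closed under complements.

- $\mathcal H^{(0)}$ is fixed in advance and contains all unions of at most $k$ intervals of $\mathcal X$. Claim 2 will enlarge it.
- $\mathcal H^{(i)}$, for $1\le i\le N$, contains the two sets $\{x:a_i(x)=\pm1\}$ and the two sets $\{x: x\text{ has retired by the end of stage }i,\ c(x)=\pm1\}$.

The weak learner returns the first valid hypothesis in the list $\mathcal H^{(0)},\mathcal H^{(1)},\dots,\mathcal H^{(N)},c$. The last entry is always valid.

**The feature map.** These sets are halfspaces in dimension $2k+3K+4$, as follows.

The $2k$ coordinates $x,x^2,\dots,x^{2k}$ handle unions of intervals.

Let $A(x)$ be the set of stages in which $x$ is active, so $|A(x)|\le K$. Let $\Delta_x(z)=\prod_{i\in A(x)}(z-i)^2$, and let $P_x$ be a polynomial of degree below $K$ with $P_x(i)=a_i(x)$ on $A(x)$. Use the $3K+1$ coefficients of these two polynomials as coordinates. For fixed $i$, both $\Delta_x(i)$ and $P_x(i)$ are linear in these coordinates. Moreover, $\Delta_x(i)$ is $0$ if $x$ is active and at least $1$ otherwise. So for large $\Lambda$,
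$$\{x:a_i(x)=\pm1\}=\{x:\ \pm P_x(i)-\Lambda\Delta_x(i)\ge0\}.$$

For each label, one coordinate records the stage in which $x$ retires. It equals $N+1$ if $x$ never retires or has the other label. The last coordinate is $c(x)$.

**Proof outline.** Say that stage $i$ *misses* a query $w$ if no member of $\mathcal H^{(0)}\cup\mathcal H^{(i)}$ is valid for $w$. Let $\delta$ bound the probability of a miss for every stage and every fixed $w$, conditionally on $c$ and on all earlier stages.

**Claim 1.** *Let $p$ divide $N$. If a booster of parallel complexity $(p,t)$ has expected loss below $1/3$ on every instance of the construction, then $\ln(100pt)\ge(N/p)\ln(1/\delta)$.*

To bound $\delta$, write $\mathrm{bias}(B)=\sum_{x\in B}w_xc(x)$. The hypothesis $B$ has correlation $2\,\mathrm{bias}(B)-\mathrm{bias}(\mathcal X)$ with $c$. The families contain $\mathcal X$ and are closed under complements, so a miss implies
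$$|\mathrm{bias}(B)|<2\gamma\qquad\text{for all }B\in\mathcal H^{(0)}\cup\mathcal H^{(i)}.\tag{1}$$

Let $Z$ consist of the $k$ heaviest points of $w$ and the points that retired before stage $i$. Let $u$ equal $w$ outside $Z$ and $0$ on $Z$. Both are determined before stage $i$. Splitting each of the two parts of $Z$ by label and applying (1) shows that each part has mass below $4\gamma$. A miss is therefore possible only if
$$w(Z)<8\gamma,\qquad\|u\|_1\ge\tfrac12,\qquad\|u\|_\infty\le4\gamma/k.\tag{2}$$

**Claim 2.** *Let $r=\lceil\log_2M\rceil+1$ and $s=3r$. Using $16kr+s$ more coordinates, one can add fixed halfspaces to $\mathcal H^{(0)}$ so that a miss is possible only if $\|u\|_2\le44s\gamma/\sqrt k$.*

**Proof of Theorem 4.** Take $N=p$ and $k=\lfloor d/(42r)\rfloor$, which is positive when $\alpha$ is small. For $K\le d/14$, the total dimension is at most $21kr+7K\le d$. By Claim 2, it suffices to consider queries with $1/\|u\|_2^2=\Omega(d/(\gamma^2\ln^3m))$.

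First let $K=\min\{p,\lfloor d/14\rfloor\}$. Since $p\le\alpha p_0$, we have $q\beta=\sqrt K/(100p)\ge48\gamma$. On a miss, (1) gives $\sum_xw_xc(x)a_i(x)<4\gamma$. Then (2) gives
$$\sum_xu_x\xi_i(x)\sigma_i(x)<12\gamma\le q\beta/4.$$
The sum has mean at least $q\beta/2$. By Hoeffding's inequality, a miss has probability at most $\exp(-(q\beta)^2/(32\|u\|_2^2))$. So we may take
$$\ln(1/\delta)=\Omega\Big(\frac{Kd}{p^2\gamma^2\ln^3m}\Big),$$
and Claim 1 gives the first bound.

If $p\le\alpha/\gamma$, let $K=1$ instead, so that $q\ge16\gamma$. Active points now retire at once. On a miss, (1) therefore gives $\sum_xu_x\xi_i(x)<4\gamma\le q/4$, while the mean is at least $q/2$. By (F1), this has probability at most $\exp(-q/(32\|u\|_2^2))$. So we may take $\ln(1/\delta)=\Omega(d/(p\gamma^2\ln^3m))$, and Claim 1 gives the second bound. ∎

### 3.2 Proof of Claim 1

Let $\ell=N/p$. Simulate the interaction by answering round $j$ from $\mathcal H^{(0)},\dots,\mathcal H^{(j\ell)}$ only. If some query has no valid answer there, abort and output a constant. Unless it aborts, the simulation agrees with the real interaction.

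The simulated queries of round $j$ are determined by $S$, $c$, the booster's randomness and the first $(j-1)\ell$ stages. Each is missed by all of the next $\ell$ stages with probability at most $\delta^\ell$. Hence the simulation aborts with probability at most $pt\delta^\ell$.

The simulation needs only the labeled sample, the booster's randomness, the values $\xi_i$ and $a_i$, and the labels of retired points. Fix a point $x$. It lies outside $S$ with probability at least $0.99$. Independently, by Markov's inequality, it never retires with probability at least $0.9$.

Condition on such an outcome of the sample positions and of $\xi$. The only inputs that depend on $c(x)$ are then fewer than $K$ independent signs of mean $\beta c(x)$. Their two possible laws have Hellinger affinity at least $(1-\beta^2)^{K/2}$. Their total variation distance is thus at most $\sqrt{1-(1-\beta^2)^K}\le0.1$, so the simulation errs on $x$ with conditional probability at least $0.45$.

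Averaged over the construction, the real booster has loss at least
$$0.99\cdot0.9\cdot0.45-pt\delta^\ell\ \ge\ 0.4-pt\delta^\ell.$$
Loss below $1/3$ forces $pt\delta^\ell>0.01$. ∎

### 3.3 Proof of Claim 2

There are maps $\pi_1,\dots,\pi_r:\mathcal X\to[16k]$ such that $\sum_j|\pi_j(T)|\ge rk/2$ for every $k$-element set $T$. Indeed, choose the maps at random and expose their $rk$ values on $T$ one at a time. Each value repeats an earlier value of the same map with conditional probability at most $1/16$. The probability of at least $rk/2$ repeats is at most $2^{rk}16^{-rk/2}<M^{-k}$, and a union bound applies.

Give the points distinct tags $v(x)$ from a tag set in $\{0,1\}^s$. As new coordinates, use the bits of $v(x)$ and the indicators $\mathbf 1[\pi_j(x)=z]$. For all $j,b,\theta$ and $A\subseteq[16k]$, add the halfspace
$$\{x:\pi_j(x)\in A,\ \langle b,v(x)\rangle\ge\theta\}=\{x:\langle b,v(x)\rangle-(s+1)\mathbf 1[\pi_j(x)\notin A]\ge\theta\}$$
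and its complement.

Let $\mathcal I_j$ be the partition into fibers of $\pi_j$. On a miss, apply Lemma 1 with $y_x=w_xc(x)$ and $\varepsilon=2\gamma$. Since the tags are distinct,
$$\sum_{I\in\mathcal I_j}\|u_I\|_2\le\sum_{I\in\mathcal I_j}\|w_I\|_2\le22s\gamma\qquad\text{for every }j.\tag{3}$$

Consider the concave function
$$\Psi(z)=\frac1r\sum_j\sum_{I\in\mathcal I_j}\Big(\sum_{x\in I}z_x\Big)^{1/2}$$
on the polytope $\{z\in[0,1]^{\mathcal X}:\sum_xz_x=k\}$. The vertices are the indicators of $k$-element sets, and $\Psi\ge k/2$ at each of them. Hence $\Psi\ge k/2$ on the whole polytope.

If $\|u\|_2\le4\gamma/\sqrt k$, there is nothing to prove. Otherwise, by (2), the vector $z_x=ku_x^2/\|u\|_2^2$ lies in the polytope. Then (3) gives $k/2\le\Psi(z)\le22s\gamma\sqrt k/\|u\|_2$, as required. ∎

## 4 Lower Bound Against Unlimited Samples

**Theorem 5.** *There is a universal constant $\alpha>0$ with the following property. Let $d\ge L/\alpha$ and $1\le p\le\alpha p_0/L^2$, and let $m\ge 1$ be arbitrary. Suppose that a booster with $m$ samples and parallel complexity $(p,t)$ has expected loss below $1/3$ whenever its $\gamma$-weak learner uses $d$-dimensional wedges. Then*
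$$\ln(100pt)\ \ge\ \frac\alpha{L^3}\cdot\frac d{\gamma^2p}\cdot\min\Big\{1,\ \frac dp,\ d\gamma\Big\}.$$

### 4.1 Adding Fresh Tags

We use the construction of Section 3.1 without the halfspaces of Claim 2. Set
$$k=\lfloor d/4\rfloor,\qquad n=\lceil k/\gamma^2\rceil,\qquad s=\lceil9\log_2n\rceil=\Theta(L),$$
and fix a tag set $V\subseteq\{0,1\}^s$ of size $n^3$. In stage $i$, every point receives an independent uniform tag $v_i(x)\in V$. For every union $U$ of at most $k$ intervals, both signs, and all $b,\theta$, add to $\mathcal H^{(i)}$ the set
$$U\ \cap\ \{x:\ a_i(x)=\pm1,\ \langle b,v_i(x)\rangle\ge\theta\}\tag{4}$$
and its complement.

These sets are wedges. For $j\le s$, let $P_{x,j}$ be a polynomial of degree below $K$ whose value at each $i\in A(x)$ is the $j$-th bit of $v_i(x)$. Add their $sK$ coefficients as coordinates. The second set in (4) is then the halfspace
$$\sum_jb_jP_{x,j}(i)+(s+1)\big(\pm P_x(i)-1\big)-\Lambda\Delta_x(i)\ \ge\ \theta.$$
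The total dimension is $2k+(s+3)K+4$, which is at most $d$ if $K\le d/(2s+14)$. The tags are independent of $c$, so Claim 1 holds with the same proof once the simulation is given the tags.

**Claim 3.** *Let $\Gamma=53s\gamma$ and $\tau=k\,(q\beta/(40\Gamma))^2$. If $k\le\tau\le qk/(128\gamma)$, then we may take $\delta=5e^{-\tau}$.*

**Proof of Theorem 5.** Put $\gamma'=4000\Gamma=\Theta(\gamma L)$, so that $\tau=kK/(\gamma'N)^2$. Let
$$K=\Big\lfloor\min\Big\{\frac d{2s+14},\ \frac1{4\gamma'^2}\Big\}\Big\rfloor.$$
The hypotheses give $d\ge L/\alpha$ and $\gamma L\le\sqrt\alpha$, so $K\ge1$. Let $N$ be the least multiple of $p$ that is at least $\max\{K,1/(4\gamma')\}$. Then $N\le2\max\{p,K,1/(4\gamma')\}$.

Each of $2p$, $2K$ and $1/(2\gamma')$ is at most $\sqrt K/\gamma'$. For $2p$, this holds because $\sqrt K/\gamma'=\Omega(p_0/L^2)$. Hence $\tau\ge k$. The other condition of Claim 3 is equivalent to $N\ge1280\gamma/\gamma'^2$, which follows from $N\ge1/(4\gamma')$.

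Since $\tau\ge k\ge4$, we have $\ln(1/\delta)\ge\tau/2$. By Claim 1,
$$\ln(100pt)\ \ge\ \frac{k}{2\gamma'^2p}\cdot\frac KN\ \ge\ \frac{k}{4\gamma'^2p}\min\Big\{1,\frac Kp,4K\gamma'\Big\}.$$
If the first term defines $K$, the minimum is $\Omega(L^{-1}\min\{1,d/p,d\gamma\})$. If the second term does, the minimum is $\Omega(1)$. ∎

### 4.2 Proof of Claim 3

Fix a query that satisfies (2). Call a point outside $Z$ *heavy* if $u_x>1/n$, and *light* otherwise. There are fewer than $n$ heavy points. Let $A_1$ be the set of heavy points that share their tag with another heavy point. Consider three events, none of which depends on $\sigma_i$.

**(a) $\sum_xu_x\xi_i(x)\ge q/4$.** We have $\|u\|_2^2\le4\gamma/k$. By (F1), this event fails with probability at most $\exp(-qk/(128\gamma))\le e^{-\tau}$.

**(b) $|A_1|\le\tau$.** Otherwise more than $\tau/2$ heavy points repeat the tag of an earlier heavy point. Each does so with conditional probability at most $n^{-2}$. So the failure probability is at most $(n\cdot n^{-2})^{\tau/2}\le e^{-\tau}$.

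**(c) The light points that carry the tag of a heavy point have total mass $W\le\gamma$.** Given the heavy tags,
$$\mathbf Ee^{nW}\le\prod_{x\text{ light}}\big(1+n^{-2}\cdot2nu_x\big)\le2.$$
So the failure probability is at most $2e^{-\gamma n}\le2e^{-\tau}$.

Fix $\xi_i$ and $v_i$ satisfying all three events. It remains to show that a miss has probability at most $e^{-\tau}$ over $\sigma_i$. Let $A_2$ be the set of active heavy points outside $A_1$. Let $G$ consist of $A_2$ and the active light points.

Suppose that the query is missed, and put $y_x=w_xc(x)a_i(x)$. By (1) and (4), Lemma 1 applies with $\varepsilon=4\gamma$ to every partition of $\mathcal X$ into at most $k$ intervals. It gives $\sum_I\|Y(I)\|_2\le44s\gamma$.

Restrict these vectors to the coordinates that are tags of points in $A_1$. What remains is $Y(I\cap A_1)$, together with contributions from $Z$ and from the light points in (c). Those contributions have total absolute value at most $9\gamma$. The same holds for $A_2$. Thus, for every such partition,
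$$\sum_I\|Y(I\cap A_1)\|_2\le\Gamma,\qquad\sum_I\|Y(I\cap A_2)\|_2\le\Gamma.\tag{5}$$

**Colliding points contribute little.** Choose intervals that each contain at most $\lceil\tau/k\rceil\le2\tau/k$ points of $A_1$. By (5) and Cauchy–Schwarz, $|\sum_{x\in A_1}y_x|\le\Gamma\sqrt{2\tau/k}$. Also $\sum_xy_x<4\gamma$ by (1), and $w(Z)<8\gamma$. Hence
$$\sum_{x\in G}u_x\sigma_i(x)\ \le\ 12\gamma+\Gamma\sqrt{2\tau/k}\ \le\ 2\Gamma\sqrt{\tau/k}.\tag{6}$$

**The other points are spread.** The tags in $A_2$ are distinct, so $\|Y(I\cap A_2)\|_2=\|u_{I\cap A_2}\|_2$. Suppose that $\|u_{A_2}\|_2^2>2\Gamma^2/k$. Every $u_x^2$ is at most $\Gamma^2/k^2$. Cutting greedily from the left therefore gives $k$ intervals, each with $\|u_{I\cap A_2}\|_2>\Gamma/k$, contrary to (5). The light points have squared norm at most $1/n\le\Gamma^2/k$. Hence
$$\|u_G\|_2^2\le3\Gamma^2/k.\tag{7}$$

Inequality (7) does not involve $\sigma_i$, so if it fails then no miss is possible. Suppose that it holds. By (a), (b) and (2), we have $\|u_G\|_1\ge q/4-4\gamma\tau/k\ge q/8$. The sum in (6) thus has mean at least $q\beta/8=5\Gamma\sqrt{\tau/k}$. By Hoeffding's inequality, (6) has probability at most
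$$\exp\Big(-\frac{9\Gamma^2\tau/k}{6\Gamma^2/k}\Big)\le e^{-\tau}.$$
The four failure probabilities sum to at most $5e^{-\tau}$. ∎

## 5 Matching Upper Bounds

### 5.1 The Mixed Bagging Algorithm

**Theorem 6.** *For every $1\le R\le1/(2\gamma)$, there is a deterministic booster for $d$-dimensional wedges that has expected loss at most $0.01$, uses $\mathrm{poly}(d/\gamma)$ samples, and has*
$$p=O\Big(\frac1\gamma+\frac{\sqrt{dL}}{\gamma R}\Big),\qquad\ln t=O(dR^2L).$$
*For $R=1$, one call per round suffices.*

Taking $R=\Theta(\sqrt{dL}/(\gamma p))$ gives the middle row of Theorem 2, and $R=1$ gives the last row.

For a large constant $C$, set
$$\lambda=\gamma R,\qquad m=\lceil(d/\gamma)^C\rceil,\qquad p=\big\lceil C\big(1/\gamma+\sqrt{dL}/\lambda\big)\big\rceil,\qquad J=\lceil8\ln(2m)/\gamma^2\rceil.$$
A *rule* is a function $g=\mathrm{sign}(f)\,\mathbf 1[|f|>\theta]$, where $f$ is an average of $J$ members of $\mathcal H$ and $\theta\in[0,1]$. We may round $\theta$ down to a multiple of $1/J$. The algorithm relies on two lemmas, proved in Section 5.2.

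**Lemma 2** (Key lemma). *Given a distribution $D$ on $S$, one round of $m^{O(dR^2)}$ queries finds a rule $g$ such that either*

1. *$\mathbf E_D[cg]\ge\lambda/2$, or*
2. *$cg\ge0$ on all of $S$, and $\mathbf E_D[cg]\ge\gamma/4$.*

A *predictor* maps each string over $\{0,\pm1\}$ of length below $p$ to a guess for the next symbol.

**Lemma 3.** *There is a set $\mathcal P$ of $\exp(\mathrm{poly}(d,p,J))$ predictors, depending only on $d,p,J$, with the following property. For any rules $g_1,\dots,g_p$, some $\psi\in\mathcal P$ makes at most $\kappa=d\log_2(2pJ+1)$ mistakes on the string $(g_1(x),\dots,g_p(x))$, for every $x\in\mathcal X$.*

**Algorithm description.** We maintain a function $F:\mathcal X\to\mathbb R$, initially zero. Let $\omega=1/(1+e^{cF})$ on $S$, and let $D_F$ be the distribution on $S$ proportional to $\omega$. To *step along* $g$ means to replace $F$ by $F+\eta g$, where $\eta=4\,\mathbf E_S[\omega cg]/\mathbf E_S[g^2]$.

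> **Algorithm 1.** Stop and output $\mathrm{sign}(F)$ as soon as $\Pr_S[cF\le0]\le0.001$. For $i=1,\dots,p$:
>
> 1. Let $\mathcal G_i=\{x\mapsto\psi(g_1(x),\dots,g_{i-1}(x)):\psi\in\mathcal P\}$. While some $\hat g\in\mathcal G_i$ has $\mathbf E_{D_F}[c\hat g]>\lambda/4$, step along $\hat g$. This needs no queries.
> 2. Obtain a rule $g_i$ from Lemma 2 with $D=D_F$.
> 3. In case 1 of the lemma, choose $\hat g_i\in\mathcal G_i$ minimizing $q_i=\Pr_S[g_i\ne\hat g_i]$, and step along $g_i-\hat g_i$. Otherwise, replace $F$ by $F+g_i$.

**Proof of Theorem 6.** The potential $\Phi=\mathbf E_S\ln(1+e^{-cF})$ starts at $\ln2$ and stays nonnegative. Until the algorithm stops, $\mathbf E_S\omega\ge0.0005$. The second derivative of $\ln(1+e^{-z})$ is at most $1/4$, so a step along $g$ lowers $\Phi$ by at least
$$\frac{2\,\mathbf E_S[\omega cg]^2}{\mathbf E_S[g^2]}=\Omega\Big(\frac{\mathbf E_{D_F}[cg]^2}{\mathbf E_S[g^2]}\Big).$$
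We consider the three kinds of update.

- A step in line 1 lowers $\Phi$ by $\Omega(\lambda^2)$. There are $O(1/\gamma^2)$ such steps in total.
- In case 2, $cg_i\in\{0,1\}$ on $S$. Raising $cF$ by one at a point lowers its loss by at least $\omega/e$. So $\Phi$ drops by $\Omega(\gamma)$, and there are $O(1/\gamma)$ such rounds.
- In case 1, $\mathbf E_{D_F}[c(g_i-\hat g_i)]\ge\lambda/4$ and $\mathbf E_S[(g_i-\hat g_i)^2]\le4q_i$. So $q_i>0$, and $\Phi$ drops by $\Omega(\lambda^2/q_i)$. Over these rounds, $\sum1/q_i=O(1/\lambda^2)$.

Suppose that the algorithm completes $p$ rounds without stopping. Comparing each $\hat g_i$ with the predictor from Lemma 3 gives $\sum q_i\le\kappa$. By Cauchy–Schwarz, the number of rounds in case 1 is at most
$$\Big(\sum q_i\cdot\sum1/q_i\Big)^{1/2}=O(\sqrt\kappa/\lambda).$$
Hence $p=O(1/\gamma+\sqrt\kappa/\lambda)$, with a constant independent of $C$. Since $\kappa=O(d(L+\ln C))$, this contradicts the choice of $p$ when $C$ is large.

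So the output has training error at most $0.001$. Appendix A shows that its expected loss is at most $0.01$. Finally, for $R=1$, the answer to the single query $D_F$ is already a rule that satisfies case 1. ∎

### 5.2 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** For every multiset $T$ of $O(dR^2)$ points of $S$, query $(1-\lambda)D+\lambda U_T$, where $U_T$ is uniform on $T$.

Let $Q$ be any distribution on $S$. By (F2), some $T$ satisfies $|\mathbf E_{U_T}[ch]-\mathbf E_Q[ch]|\le1/R$ for all $h\in\mathcal H$. The answer $h$ to that query has
$$(1-\lambda)\mathbf E_D[ch]+\lambda\mathbf E_Q[ch]\ge2\gamma-\lambda/R=\gamma.$$
By the minimax theorem, some distribution over the answers satisfies this inequality in expectation for every point mass $Q$. Draw $J$ answers from it. Hoeffding's inequality and a union bound over $S$ show that there is an average $f$ of $J$ answers with
$$(1-\lambda)\mu+\lambda c(x)f(x)\ge\gamma/2\quad\text{for all }x\in S,\qquad\text{where }\mu=\mathbf E_D[cf].$$
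The booster finds such an $f$ by exhaustive search. Averaging over $D$ gives $\mu\ge\gamma/2$. The displayed inequality then gives $cf>-\mu/\lambda$ on $S$.

Let $g_\theta=\mathrm{sign}(f)\mathbf 1[|f|>\theta]$. Then
$$\mu=\int_0^1\mathbf E_D[cg_\theta]\,d\theta.$$
Suppose that no $g_\theta$ satisfies case 1. The range $\theta\le\mu/\lambda$ then contributes at most $\mu/2$ to the integral. So some $\theta\in(\mu/\lambda,1]$ has $\mathbf E_D[cg_\theta]\ge\mu/2\ge\gamma/4$. Since $cf>-\theta$ on $S$, this rule has $cg_\theta\ge0$ on $S$, which is case 2. ∎

**Proof of Lemma 3.** A sequence of $p$ rules is built from $2pJ$ halfspaces, $pJ$ choices between intersection and union, and $p$ thresholds. As $\mathcal X$ is finite, we can perturb the hyperplanes into general position, away from $\phi(\mathcal X)$, without changing any hypothesis.

Each set of sign vectors from (F3), combined with each choice of operations and thresholds, determines a set $\Sigma\subseteq\{0,\pm1\}^p$ of possible strings, with $|\Sigma|\le2^\kappa$. There are $\exp(\mathrm{poly}(d,p,J))$ such sets. For any rules $g_1,\dots,g_p$, one of them contains the strings of all points of $\mathcal X$.

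For each $\Sigma$, put its halving predictor [Lit88] into $\mathcal P$. This predictor guesses the most common next symbol among the members of $\Sigma$ that extend the given prefix, breaking ties in a fixed way. On a string of $\Sigma$, each mistake at least halves the number of consistent members. So there are at most $\kappa$ mistakes. ∎

### 5.3 Using Exponentially Many Samples

**Theorem 7.** *For every $p\le p_0$, there is a $p$-round booster for $d$-dimensional wedges that has expected loss at most $0.01$, uses $\exp(O(dL))$ samples, and has $\ln t=O(d^2L^2/(\gamma p))$.*

*Proof.* We combine the pair separation of [AGHM23] with bagging. For a large constant $C$, let $m=\lceil(d/\gamma)^{Cd}\rceil$, $\rho=2\ln(m)/p$ and $n=\lceil Cd\ln(1/\gamma)/\gamma\rceil$. The booster keeps a list of hypotheses. Let $E$ be the set of oppositely labeled sample pairs that no kept hypothesis separates.

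In a round that starts with $E=E_0\ne\emptyset$, draw $t$ bags, each of $n$ independent uniform pairs from $E_0$. For each bag, query the uniform distribution on its $2n$ endpoints. A valid answer separates at least a $2\gamma$ fraction of the pairs in its bag. Then, while $E\ne\emptyset$ and some answer separates at least a $\gamma$ fraction of $E$, keep that answer and update $E$. At most $T=\lceil2\ln(m)/\gamma\rceil+1$ hypotheses are kept in the whole run.

Fix $E'\subseteq E_0$ with $|E'|\ge e^{-\rho}|E_0|$. A bag lies inside $E'$ with probability at least $e^{-\rho n}$, and is then a uniform sample from $E'$. The sets of pairs separated by members of $\mathcal H$ have VC dimension $O(d)$. By (F2), with conditional probability at least $1/2$, every valid answer to this bag separates at least a $\gamma$ fraction of $E'$.

Only $m^{O(dT)}$ sets $E'$ can be defined by at most $T$ hypotheses. So some $t=O(e^{\rho n}(dT\ln m+\ln p))$ provides such a bag for all of the large ones, except with probability $0.001/p$. The round then ends with $|E|<e^{-\rho}|E_0|$. This $t$ satisfies $\ln t=O(\rho n+L)=O(d^2L^2/(\gamma p))$.

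With probability at least $0.999$, the set $E$ is empty after $p$ rounds. The booster outputs a function of the kept hypotheses that is consistent with $S$. Appendix A bounds its expected loss. ∎

Theorems 6 and 7, together with (F4), give the upper bound in Theorem 3. Theorem 7 applies to halfspaces too, so the dependence on $m$ in Theorem 4 cannot be removed.

## References

- [AFR85] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS 1985.
- [AGHM23] N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. *TheoretiCS*, 2023.
- [Alo86] N. Alon. The number of polytopes, configurations and real matroids. *Mathematika*, 1986.
- [Ber97] B. Berger. The fourth moment method. *SIAM J. Comput.*, 1997.
- [dCHL24] A. da Cunha, M. M. Høgsgaard, K. G. Larsen. Optimal parallelization of boosting. NeurIPS 2024. arXiv:2408.16653.
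- [dCLZ26] A. da Cunha, K. G. Larsen, L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383.
- [Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Inf. Comput.*, 1995.
- [FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- [GP86] J. Goodman, R. Pollack. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete Comput. Geom.*, 1986.
- [KL24] A. Karbasi, K. G. Larsen. The impossibility of parallelizing boosting. ALT 2024. arXiv:2301.09627.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- [LLS01] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
- [LS11] P. Long, R. Servedio. Algorithms and hardness results for parallel large margin learning. NIPS 2011.
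- [LWY24] X. Lyu, H. Wu, J. Yang. The cost of parallelizing boosting. SODA 2024. arXiv:2402.15145.
- [Mau03] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.
- [PT26] A. Prairie, L.-Y. Tan. Boosting with list-decodable codes. arXiv:2607.05791.
- [VC71] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

## Appendix A: Generalization

Suppose that a family of classifiers, fixed before the sample is drawn, induces at most $\Pi$ labelings on any $m$ points. Then the largest gap between loss and training error has expectation $O(\sqrt{\ln(2\Pi)/m})$ [VC71]. It suffices to make this at most $0.005$.

**Algorithm 1.** The output is the sign of a linear combination of at most $p$ rules and $A=p+O(1/\gamma^2)$ functions from the families $\mathcal G_i$. A labeling is determined by the values of $pJ$ members of $\mathcal H$, the $p$ thresholds, the $A$ predictors with their round indices, and a linear threshold function of $A+p$ variables. Therefore
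$$\Pi\le(m+1)^{O(dpJ)}\,(J+1)^p\,(p|\mathcal P|)^A\,(m+1)^{A+p}.$$
Thus $\ln\Pi$ is bounded by a fixed polynomial in $C$ and $d/\gamma$. Since $m\ge(d/\gamma)^C$, the gap is small enough for large $C$.

**Theorem 7.** The output is a function of at most $T$ members of $\mathcal H$, which cut $\mathcal X$ into at most $(2T+1)^d$ cells. So $\ln\Pi=O(dT\ln m+(2T+1)^d)$. Since $T=O(CdL/\gamma)$ and $m\ge(d/\gamma)^{Cd}$, the gap is again small enough for large $C$.
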